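# Attainable Weekly Patterns of Multiday User Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuters who plan their routes over a recurring horizon and dislike switching generate flows that vary between days even in the steady state, known as multiday user equilibrium (MUE). This paper determines which patterns of variation are possible. We consider logit route choice with nondecreasing link travel times, symmetric switching costs, and a common horizon and planning day. If the toll calendar reads the same in both directions from the planning day, as it does under constant supply, then the MUE is unique, it solves a convex program, and its flows form a palindrome. Apart from positivity, nothing else restricts the route shares of a single origin-destination pair. For any given positive dispersion and uniform switching cost, every positive palindrome occurs exactly on some acyclic network with BPR travel times. If the calendar lacks this symmetry, every positive pattern occurs. The networks are large, and the chosen pair is a small part of their demand. For the population as a whole, under constant supply and uniform switching costs, the deviation from stationarity decays geometrically away from the planning day, at a network-independent rate that cannot be improved.

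## 1. Introduction

A static network equilibrium predicts one flow for each route. The multiday user equilibrium of Wu, Yin, and Lynch (2022) predicts a whole week of flows. In their model, commuters plan $N$ days at a time, pay a cost whenever they change routes, and start each plan where the previous one ended. Their main qualitative finding is that the flows vary within the week even when demand and supply do not. They call this variation the fingerprint of user inertia.

We ask what the fingerprint can look like. Given a week of route shares for an origin-destination (OD) pair, is there a network on which they form an MUE? The answer determines which observations the model can explain and which would refute it.

**A motivating example.** Take two uncongested routes and commuters who plan seven days ahead on Sunday evening. With the parameters of Section 6, the share of the faster route from one Sunday to the next is

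$$0.781,\quad 0.833,\quad 0.852,\quad 0.858,\quad 0.858,\quad 0.852,\quad 0.833,\quad 0.781 .$$

The definition of MUE forces only the two Sundays to agree. Yet Monday equals Saturday, although Monday's route is chosen with six more days in view and Saturday's with one. We show that this symmetry survives congestion and heterogeneity. We also show that it is the only law, besides positivity, that the shares of one OD pair must obey.

Our results concern route choice with nondecreasing link times and symmetric switching costs. They are as follows.

- **Time reversal.** If all commuters share a horizon and a planning day, and the toll calendar is symmetric about that day, then the MUE is palindromic. It is also unique and minimizes a strictly convex function, however strong inertia and congestion are (Proposition 1).
- **A complete characterization.** Fix any positive dispersion and uniform switching cost, and let the network, demands and tolls vary. The patterns attainable by one OD pair are exactly the positive palindromes if the calendar is symmetric, and all positive patterns otherwise (Proposition 2). This is the main result.
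- **A limit on the size of the variation.** Under constant supply and uniform switching costs, we bound the population's distance from the stationary equilibrium on every day. The bound does not depend on the network, and its decay rate is sharp (Proposition 3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 characterizes the attainable patterns, and Section 5 bounds their size. Section 6 gives a numerical example, Section 7 treats different planning days, and Section 8 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1. Network Equilibrium with Inertia

The closest work is Wu, Yin, and Lynch (2022). They prove that an MUE exists and that two MUEs with the same initial route flows coincide, and they leave uniqueness open. Under constant supply they prove that the flows vary between days in nontrivial cases. They also show that, for long horizons, the link flows approach a stationary equilibrium either in the middle of the horizon or at its ends. They do not describe the set of possible patterns. For $N=1$, their model is a logit case of the state-dependent equilibrium of Castaldi, Delle Site, and Filippi (2019).

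Our convex program is of the type introduced by Beckmann, McGuire, and Winsten (1956) and Fisk (1980), with sequences of routes as the alternatives. Such a program is routine when the initial distribution is given. In an MUE the initial distribution is endogenous. Imposing equal first and last distributions as a constraint does not settle the matter, because the multiplier acts as a terminal cost that the commuters do not face.

### 2.2. Mean-Field Games

Writing an entropy-regularized game as a minimization over path laws is a known device; see Benamou et al. (2019). Backhoff et al. (2020) show that time reversal preserves optimality for mean-field Schrödinger bridges, whose two end distributions are prescribed. We apply time reversal when neither is prescribed. It removes the boundary term that obstructs the uniqueness argument of Lasry and Lions (2007).

Exponential approach to a stationary equilibrium, the turnpike property, is known in many settings (Gomes, Mohr, and Souza 2010; Cirant and Porretta 2021; Cecchin et al. 2024). Proposition 3 gives explicit constants and the sharp rate for the MUE. Its proof combines Lasry–Lions monotonicity with the contraction coefficient of Birkhoff (1957).

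Proposition 2 is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu 1974). Its construction uses some populations as components that generate costs for others, an idea familiar from complexity reductions for games (Daskalakis, Goldberg, and Papadimitriou 2009). We know of no earlier characterization of this kind for multiday flows.

## 3. Model

We use the route choice model of Wu, Yin, and Lynch (2022), with their population weights absorbed into the demands.

### 3.1. Model Setting

The horizon consists of days $0,1,\dots,N$, where $N\ge1$. Plans are made at the end of day $0$, the *planning day*. Day $N$ is day $0$ of the next horizon, so we also index days by $\mathbb Z_N$.

There are finitely many types of commuters. Type $i$ has demand $D_i>0$, a finite route set $\mathcal S^i$, value of time $\kappa_i>0$, dispersion parameter $\theta_i>0$, and finite switching costs $d^i(s,s')$. Its route shares on day $n$ are $\mu_n^i$. Link flows and route costs are

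$$x_n(l)=\sum_i D_i\sum_{s\in\mathcal S^i:\,l\in s}\mu_n^i(s),\qquad f_n^i(s)=\kappa_i\sum_{l\in s}t_l(x_n(l))+\delta_n(s),$$

where $\delta_n$ is the toll on day $n$. Costs on day $0$ affect no decision, and we set $\delta_0=\delta_N$.

**Assumption 1.** Every $t_l$ is continuous and nondecreasing, and $d^i(s,s')=d^i(s',s)$ for all $i,s,s'$.

The switching cost is *uniform* if $d^i(s,s')=\epsilon_i\mathbf 1_{s\ne s'}$. Symmetric costs based on route overlap also satisfy Assumption 1.

**Definition 1.** A *calendar* gives each day $n\in\mathbb Z_N$ a label $\chi_n$, such as "weekday" or "weekend". Tolls may depend on the day only through its label. The calendar is *symmetric* if $\chi_n=\chi_{N-n}$ for all $n$. *Constant supply* is the case of a single label.

### 3.2. Individual Behavior

Commuters minimize their expected travel, switching and entropy costs over the horizon. Put

$$K^i(s,s')=e^{-\theta_i d^i(s,s')},\qquad R^i(s)=\sum_{s'}K^i(s,s'),\qquad w_n^i(s)=e^{-\theta_i f_n^i(s)} .$$

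We omit the type index when it is clear. Write the optimal value function as $e^{-\theta V_n}=w_n\beta_n$. With terminal value $V_{N+1}=0$, the Bellman equation and the optimal policy become

$$\beta_N=R,\qquad \beta_{n-1}=K(w_n\beta_n),\qquad \pi_{n-1}(s'\mid s)=\frac{K(s,s')\,w_n(s')\,\beta_n(s')}{\beta_{n-1}(s)} \tag{1}$$

for $1\le n\le N$. Products of vectors are taken entrywise.

### 3.3. Population Behavior

**Definition 2.** Shares $(\mu_n^i)$ form an MUE if, under the costs that they generate, $\mu_n^i=\mu_{n-1}^i\pi_{n-1}^i$ for $1\le n\le N$ and $\mu_0^i=\mu_N^i$, for every type $i$.

An *itinerary* is a sequence of routes $\mathbf s=(s_0,\dots,s_N)$. The initial shares and policies of type $i$ define a probability law $P^i$ on itineraries, whose marginals are the $\mu_n^i$. A sequence $(y_n)$ is a *palindrome* if $y_n=y_{N-n}$ for all $n$.

## 4. Attainable Patterns

### 4.1. Time Reversal

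For any family $P=(P^i)$ of itinerary laws, with link flows computed from its marginals, define

$$F(P)=\sum_{n=0}^N\sum_l\int_0^{x_n(l)}t_l(x)\,dx+\sum_i\frac{D_i}{\kappa_i}\sum_{\mathbf s}P^i(\mathbf s)\left[\sum_{n=0}^N\delta_n(s_n)+\sum_{n=1}^Nd^i(s_{n-1},s_n)+\frac1{\theta_i}\ln\frac{P^i(\mathbf s)}{R^i(s_0)R^i(s_N)}\right].$$

**Proposition 1.** *Suppose that Assumption 1 holds and the calendar is symmetric. Then there is exactly one MUE. Its itinerary laws are the unique minimizer of $F$ over all families of probability laws. Each itinerary is as likely as its reversal, and in particular*

$$\mu_n^i=\mu_{N-n}^i\qquad\text{for all } i \text{ and } n .$$

The program has no constraint linking day $0$ to day $N$. Its minimizer satisfies that condition automatically. For $N\le2$ every calendar is symmetric, so the proposition then holds for arbitrary tolls.

### 4.2. Characterization

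For the converse we allow only the most conventional ingredients.

**Definition 3.** An instance is *standard* with parameters $\theta,\epsilon>0$ if:

- the network is acyclic, and each OD pair may use all of its paths;
- each link has a BPR travel time $t_l(x)=t_l^0+t_l^1x^4$ with $t_l^0,t_l^1>0$;
- all commuters have value of time $1$, dispersion $\theta$ and switching cost $\epsilon\mathbf 1_{s\ne s'}$;
- tolls are nonnegative link tolls, and there are none under constant supply.

**Proposition 2.** *Fix a horizon $N\ge1$, a calendar, parameters $\theta,\epsilon>0$, and an integer $M\ge2$. Let $(y_n)_{n\in\mathbb Z_N}$ be probability distributions on $\{1,\dots,M\}$. The following are equivalent.*

1. *Some standard instance with these parameters and this calendar has an OD pair with exactly $M$ routes, and an MUE in which the route shares of that pair are $(y_n)$.*
2. *All $y_n(s)$ are positive, and if the calendar is symmetric, then $(y_n)$ is a palindrome.*

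Thus the smooth arch in the motivating example is not a general feature of the model. With no tolls and arbitrarily weak inertia, a route can carry 99%, 1%, 99%, 1%, 1%, 99% and 1% of its OD pair from Sunday through Saturday. It cannot carry 50% on Monday and 51% on Saturday.

The construction uses large populations with mild weekly variation. These load links shared with a smaller population and thereby set its daily costs. The proposition also shows that there is no intermediate case between the two kinds of calendar: one mismatched pair of days removes the restriction on every pair.

### 4.3. Application to Weekday Tolls

Let $N=7$, and label the days as weekdays or weekend days. A reflection of the week preserves the labels only if it exchanges Saturday and Sunday, and that reflection fixes Wednesday. Propositions 1 and 2 therefore give the following.

**Corollary 1.** *If commuters plan on Wednesday, then under Assumption 1 the MUE is unique, and flows agree on Thursday and Tuesday, on Friday and Monday, and on Saturday and Sunday. If they plan on any other day, every positive weekly pattern of route shares occurs for an OD pair in some standard instance.*

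## 5. Size of the Variation under Constant Supply

We next ask how much of the population can follow an erratic pattern. In this section supply is constant and switching costs are uniform, with every $\epsilon_i>0$.

In our notation, a stationary MUE (s-MUE) in the sense of Wu, Yin, and Lynch (2022) consists of shares $\bar\mu^i$ and positive vectors $\bar\beta^i$ such that

$$K(\bar w\bar\beta)\propto\bar\beta,\qquad \bar\mu\propto\bar w\bar\beta^2, \tag{2}$$

where $\bar w$ is computed from $\bar\mu$. The second relation identifies the invariant law of the stationary policy, by detailed balance. An s-MUE exists by the Perron–Frobenius and Brouwer theorems. Let

$$\gamma_i=\frac{D_i}{\kappa_i\theta_i},\qquad J=\max_i\frac{\theta_i\epsilon_i}{2},\qquad\tau=\tanh J,\qquad \operatorname{dist}(\mu,\bar\mu)^2=\frac{\sum_i\gamma_i\|\mu^i-\bar\mu^i\|_{\rm TV}^2}{\sum_i\gamma_i}.$$

When $\kappa_i\theta_i$ is the same for all types, this distance bounds the fraction of all commuters who must be rerouted to turn $\mu$ into $\bar\mu$.

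**Proposition 3.** *Suppose that Assumption 1 holds, supply is constant, and switching costs are uniform and positive. Let $\bar\mu$ be an s-MUE.*

*(a) For all $N$ and $0\le n\le N$, the MUE satisfies*

$$\operatorname{dist}(\mu_n,\bar\mu)\le\frac J2\left(\tau^n+\tau^{N-n}\right).$$

*(b) The rate $\tau$ cannot be replaced by a smaller one, even with a prefactor that depends on the network.*

*(c) Unless uniform route shares equalize the route costs within every type, $\operatorname{dist}(\mu_0,\bar\mu)$ is bounded away from zero uniformly in $N$.*

This settles the alternative between the middle and the ends of the horizon mentioned in Section 2.1. The middle always approaches the s-MUE. Outside the trivial case, the route shares on the planning day never do.

## 6. Numerical Example

Take two routes with constant costs, $w(1)/w(2)=2$, $e^{-\theta\epsilon}=1/3$ and $N=7$. Then $\tau=1/2$, and the s-MUE share of route 1 is $0.8638$. By Proposition 1, the MUE shares are marginals of an explicit product formula, equation (3) below. They are fractions with denominator $1{,}484{,}099$.

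| Days | Numerator | Share of route 1 | Distance to s-MUE | Bound in Proposition 3 |
|---|---|---|---|---|
| 0, 7 | 1,158,574 | 0.7807 | 0.0831 | 0.2768 |
| 1, 6 | 1,235,794 | 0.8327 | 0.0311 | 0.1416 |
| 2, 5 | 1,264,018 | 0.8517 | 0.0121 | 0.0772 |
| 3, 4 | 1,273,234 | 0.8579 | 0.0059 | 0.0515 |

## 7. Model Extension: Different Planning Days

Suppose that each type has its own planning day $a_i\in\mathbb Z_N$. An MUE is then an $N$-periodic flow for which type $i$ satisfies Definition 2 on days $a_i,\dots,a_i+N$. The next result shows that a common planning day is essential to the palindrome law.

**Proposition 4.** *Let supply be constant, fix $\theta,\epsilon>0$, and let $2a\not\equiv0\pmod N$. Every positive $N$-periodic pattern of shares on $M\ge2$ routes occurs for an OD pair in an MUE of some standard instance in which each type plans on day $0$ or day $a$.*

## 8. Conclusion and Future Work

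For a common planning day, we have determined the route-share patterns that an OD pair can display in an MUE. With symmetric switching costs, a symmetric calendar yields a prediction that can be tested without calibration: days equally far before and after the planning day carry equal flows. Any further prediction about a single pair, beyond positivity, needs information about the rest of the network.

Our construction makes no attempt to keep the network small. It remains open which patterns are attainable with few links or with only one OD pair. Departure time choice is also outside our results, since bottleneck costs do not have the separable form used here.

## Appendix. Proofs of the Main Results

### A.1. Proof of Proposition 1

Given a family of itinerary laws $P$, compute the costs from its marginals and put

$$G(\mathbf s)=R(s_0)R(s_N)\prod_{n=0}^Nw_n(s_n)\prod_{n=1}^NK(s_{n-1},s_n). \tag{3}$$

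**Lemma 1.** *The family $P$ comes from an MUE if and only if, for every type, $P^i$ is positive, $\mu_0^i=\mu_N^i$, and $P^i(\mathbf s)/G^i(\mathbf s)$ depends only on $s_0$.*

*Proof.* The product of the policies (1) telescopes:

$$\prod_{n=1}^N\pi_{n-1}(s_n\mid s_{n-1})=\frac{R(s_N)}{\beta_0(s_0)}\prod_{n=1}^NK(s_{n-1},s_n)\,w_n(s_n).$$

Hence a law is generated by these policies from its own initial marginal exactly when its ratio to $G$ depends only on $s_0$. At an MUE, $\mu_0=\mu_N$ is positive because the policies are. ∎

The function $F$ is continuous. It is strictly convex, because the link terms are convex and the entropy terms are strictly convex. At a positive $P$, with $\gamma_i=D_i/(\kappa_i\theta_i)$,

$$\frac{\partial F}{\partial P^i(\mathbf s)}=\gamma_i\left(1+\ln\frac{P^i(\mathbf s)}{G^i(\mathbf s)}\right). \tag{4}$$

Let $P^{\leftarrow}$ be obtained by reversing all itineraries. The symmetry of the switching costs and of the calendar gives $F(P^\leftarrow)=F(P)$.

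The unique minimizer of $F$ is therefore invariant under reversal, so it has $\mu_0=\mu_N$. It is positive, because $x\ln x$ has slope $-\infty$ at zero. By (4) it satisfies $P^i\propto G^i$. Lemma 1 shows that it is an MUE.

Conversely, let $P$ come from any MUE. Since $\mu_0=\mu_N$, the laws $P$ and $P^\leftarrow$ have the same day-$0$ marginals. The gradient (4) depends only on $s_0$, so

$$\nabla F(P)\cdot(P^\leftarrow-P)=0 .$$

If $P^\leftarrow\ne P$, strict convexity would give $F(P^\leftarrow)>F(P)$, which is false. Hence $P=P^\leftarrow$.

The costs are then palindromic, so $G^i$ is also invariant under reversal. The ratio $P^i/G^i$ is thus a function of $s_0$ alone and also a function of $s_N$ alone. It must be constant. By (4) and convexity, $P$ is the minimizer of $F$. ∎

### A.2. Proof of Proposition 2

Statement 1 implies statement 2 by Lemma 1 and Proposition 1. We prove the converse. Put $q=e^{-\theta\epsilon}\in(0,1)$. Since the switching cost is uniform, $R$ is constant.

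A *profile* is a real function on $\mathbb Z_N$. In this subsection $\|\cdot\|$ is the maximum norm, and $e_n$ is the indicator of day $n$. Let $\mathcal T$ be the space of profiles that depend only on the label. Let $\mathcal W$ be the space of palindromic profiles if the calendar is symmetric, and the space of all profiles otherwise. Then $\mathcal T\subseteq\mathcal W$, and $\mathcal W$ is closed under pointwise operations.

Consider one population facing fixed cost profiles $c=(c^1,\dots,c^M)$. Its $N$-day transition matrix is positive and continuous in $c$. It therefore has unique periodic shares $\Lambda(c)$, which are continuous in $c$. Adding the same profile to all routes leaves $\Lambda$ unchanged. Proposition 1, with zero link times and tolls $c$, shows that $\Lambda$ maps $\mathcal W^M$ into itself.

For two routes, let $p(c)$ denote the share profile of route 1 when its cost exceeds that of route 2 by the profile $c$.

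**Lemma 2.** *If $y$ satisfies statement 2, then $y=\Lambda(c^*)$ for some $c^*\in\mathcal W^M$.*

*Proof.* Write $K(\mathbf s)=\prod_{n=1}^NK(s_{n-1},s_n)$. Minimize $\sum_{\mathbf s}P(\mathbf s)\ln(P(\mathbf s)/K(\mathbf s))$ over laws with marginals $y_0,\dots,y_N$, where $y_0=y_N$. The product law is feasible and positive, so the unique minimizer is positive. Lagrange multipliers give

$$P(\mathbf s)=K(\mathbf s)\exp\Big(-\theta\sum_{n=0}^Nc_n(s_n)\Big).$$

If $y$ is a palindrome, uniqueness gives $P=P^\leftarrow$. Taking the geometric mean of this formula and its reversal, we may then assume $c_n=c_{N-n}$. By Lemma 1, the costs $c_1,\dots,c_N$ produce the shares $y$. ∎

**Lemma 3.** *Consider two routes with costs that are fixed, unequal and constant in time. There are nonzero numbers $\alpha_\pm$, positive numbers $Z_\pm$, and $r\in(0,1)$, all independent of $N$, such that*

$$\mu_n(1)=\frac{(\alpha_++\alpha_-r^n)(\alpha_++\alpha_-r^{N-n})}{Z_++Z_-r^N}. \tag{5}$$

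*The level sets of this profile are the sets $\{n,N-n\}$. As the cost difference tends to zero, $r$ tends to $(1-q)/(1+q)=\tanh(\theta\epsilon/2)$.*

*Proof.* Let $v=\sqrt w$ and $H(s,s')=v(s)K(s,s')v(s')$. Since $P\propto G$,

$$\mu_n(1)=\frac{(H^nv)(1)\,(H^{N-n}v)(1)}{v^\top H^Nv}.$$

The matrix $H$ is symmetric, with positive entries and positive determinant. Its eigenvalues satisfy $\lambda_+>\lambda_->0$, and its eigenvectors have no zero entry.

The vector $v$ is an eigenvector only if $Kw$ is constant, that is, only if $w(1)=w(2)$. Hence $v=v_++v_-$ with both eigencomponents nonzero. Formula (5) follows with $\alpha_\pm=v_\pm(1)$, $Z_\pm=v_\pm^\top v_\pm$ and $r=\lambda_-/\lambda_+$.

The profile is a nonconstant affine function of $r^n+r^{N-n}$, which is symmetric and strictly convex in $n$. This gives the level sets. The limit of $r$ follows because $K$ has eigenvalues $1\pm q$. ∎

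**Lemma 4.** *The smallest linear space $\mathcal C$ of profiles that contains $\mathcal T$ and satisfies $p(\mathcal C)\subseteq\mathcal C$ is $\mathcal W$.*

*Proof.* We have $\mathcal C\subseteq\mathcal W$, because $\mathcal W$ has both properties. Being finite-dimensional, $\mathcal C$ is closed under limits.

Let $b\in\mathcal C$ with $b_N\ne0$, and consider $p(tb)$ as $t\to\infty$. Given $s_0$, an itinerary has weight

$$K(\mathbf s)\exp\Big(-\theta t\sum_{n=1}^Nb_n\mathbf 1_{s_n=1}\Big).$$

In the limit, days with $b_n<0$ are forced onto route 1 and days with $b_n>0$ onto route 2. Day $0$ is forced in the same way as day $N$, because their marginals agree. The routes on the remaining days have law proportional to $q$ raised to the number of switches.

Apply this to $b$ minus a constant that is not a value of $b$, and take differences. We obtain:

> (L) The indicator of every level set of a member of $\mathcal C$ belongs to $\mathcal C$.

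By Lemma 3 and (L), $\mathcal C$ contains all palindromes. This finishes the symmetric case.

Otherwise $\chi_j\ne\chi_{N-j}$ for some $0<j<N/2$. The profile $\mathbf 1_{\chi=\chi_j}+e_j+e_{N-j}$ takes the value $2$ only on day $j$, so $e_j\in\mathcal C$.

We now show that $e_j\in\mathcal C$ implies $e_k\in\mathcal C$ whenever $j,k\in(0,N/2)$ and $|j-k|=1$. Take

$$b=\mathbf 1-2e_j-e_k-e_{N-k}\in\mathcal C .$$

In the limit, day $j$ is on route 1, days $k$ and $N-k$ are free, and all other days are on route 2. There are two cases.

- If $N-2k\ge2$, day $k$ has one neighbor on each route, and day $N-k$ has both neighbors on route 2. Their route-1 shares are $1/2$ and $q^2/(1+q^2)$.
- If $N-2k=1$, then $j=k-1$. The two free days are adjacent, preceded by route 1 and followed by route 2. Their route-1 shares are $2/(3+q^2)$ and $(1+q^2)/(3+q^2)$.

In both cases the two shares differ. Subtracting $e_j$ leaves a member of $\mathcal C$ that is supported on $\{k,N-k\}$ and has unequal entries there. Together with $e_k+e_{N-k}$, it spans $e_k$.

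Thus $\mathcal C$ contains every $e_k$ with $0<k<N/2$, as well as all palindromes. These span all profiles. ∎

We now construct the instance.

**Step 1: Nominal costs.** Start from $\mathcal T$. While the current space is not closed under $p$, adjoin a profile $p(c)$ that lies outside it, with $c$ inside it. By Lemma 4, this yields profiles $b^1,\dots,b^m$ such that

$$\mathcal W=\mathcal T\oplus\mathbb Rb^1\oplus\dots\oplus\mathbb Rb^m,\qquad b^j=p(c^{j,1}-c^{j,2}),$$

where each $c^{j,s}$ has the form

$$u+\sum_{k<j}a_kb^k,\qquad u\in\mathcal T,\quad u\ge0,\quad a_k>0. \tag{6}$$

The signs in (6) are arranged by adding a common profile to $c^{j,1}$ and $c^{j,2}$.

Take $c^*$ from Lemma 2, and add a large multiple of $\mathbf 1+b^1+\dots+b^m$ to all its components. Then every component of every $c\in\mathcal W^M$ with $\|c-c^*\|\le1$ has the form (6) with $j=m+1$. Its coefficients depend linearly on $c$. Let $C>0$ exceed all coefficients $a_k$ that occur in these profiles and in the $c^{j,s}$.

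**Step 2: The network.** Fix such a $c$ and an integer $L\ge1$. A *block* is an OD pair joined by internally disjoint directed paths, called corridors.

- The *root* block has class $m+1$, demand $1$, and $M$ corridors with nominal costs $c^1,\dots,c^M$.
- A block of class $j\le m$ has two corridors, with nominal costs $c^{j,1}$ and $c^{j,2}$. Its first corridor ends with an *output link*.

In a block of class $j$, each corridor contains $L$ *input links* of kind $k$ for every $k<j$. These alternate with *plain links*, beginning and ending with a plain link. The output link, if there is one, comes after them.

Consider an input link of kind $k$ in a block with demand $D$. We make it the output link of a new block of class $k$ and demand $DL$, called a child. Apart from this link and its two ends, the child's nodes and links are new. We also add an OD pair of demand $DL^2$ from the tail of the link to its head. The recursion stops because classes decrease.

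Every link leads forward along a corridor, and a path can leave a block only into its parent. So the network is acyclic. Only block origins have more than one outgoing link, and no link enters them. Hence the paths of each block's OD pair are exactly its corridors, and each added pair has a single path.

In a block of demand $D$, consider a corridor with nominal cost (6). Give its links the travel times

$$t(x)=C-\frac{a_k}4+\frac{a_k}4\Big(\frac{x}{DL^2}\Big)^4\quad\text{(input link of kind }k),\qquad t(x)=t^0+\frac1{L^2}\Big(\frac xD\Big)^4\quad\text{(plain link)}.$$

The time of an output link is the one assigned by the parent. Count $C$ for each input or output link and $t^0$ for each plain link. Choose the numbers $t^0>0$ so that this count is the same on all corridors of a block. Finally, charge the toll $u$ on the corridor's first link. Under constant supply $u$ is a constant, and we add it to that link's free-flow time instead. The instance is standard.

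If an input link carries a share $z$ of the child and a share $z'$ of the parent, its flow is $DL^2(1+z/L+z'/L^2)$. Its travel time is then $C+a_kz/L+O(L^{-2})$. A corridor has $O(L)$ links and at most one output link. Up to a constant common to the block, its cost profile is therefore

$$u+\sum_{k<j}a_k\bar z^k+O(1/L), \tag{7}$$

where $\bar z^k$ is the mean route-1 share profile of its $L$ children of class $k$. The error bound is uniform over blocks, over all route shares, and over $c$.

**Step 3: An exact equilibrium.** Put $\zeta_{m+1}=1$. For $j=m,\dots,1$, first choose $\eta_j>0$ with $2mC\eta_j\le\min_{k>j}\zeta_k$. Then use the continuity of $p$ to choose $\zeta_j>0$ such that

$$\|c'-(c^{j,1}-c^{j,2})\|\le2\zeta_j\quad\Longrightarrow\quad\|p(c')-b^j\|\le\eta_j .$$

These choices do not depend on $L$. Fix $L$ so that the error in (7) is at most $\frac12\min_j\zeta_j$.

Let $\mathcal Z$ consist of all pairs $(c,z)$ with the following properties. The array $c\in\mathcal W^M$ satisfies $\|c-c^*\|\le1$. The array $z$ assigns to each nonroot block $B$, of class $j$, a route-1 share profile $z^B\in\mathcal W\cap[0,1]^N$ with $\|z^B-b^j\|\le\eta_j$. The set $\mathcal Z$ is nonempty, compact and convex.

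For $(c,z)\in\mathcal Z$, load the network built from $c$ with the shares $z$, and give the root the shares $y$. All cost profiles lie in $\mathcal W$. By (7), after the block's constant is removed, each corridor of a class-$j$ block has cost within $\zeta_j$ of its nominal cost. In particular, the root's costs are $c+E(c,z)$ with $\|E(c,z)\|\le1$. The map

$$c\mapsto c^*-E(c,z),\qquad z^B\mapsto p\big(\text{cost of corridor 1 of }B-\text{cost of corridor 2 of }B\big)$$

is therefore a continuous map of $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point.

At that point, each nonroot block has the periodic shares generated by its own costs. The root faces the costs $c^*$, up to a common constant, and has the shares $y=\Lambda(c^*)$. The remaining OD pairs have only one route. These flows form the required MUE. ∎

### A.3. Proof of Proposition 3

We first record a standard contraction estimate.

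**Lemma 5.** *Let $(s,s')$ have law proportional to $\alpha(s)K^i(s,s')\alpha'(s')$, with $\alpha,\alpha'$ positive. Then $\operatorname{Var}(\mathbb E[\varphi(s)\mid s'])\le\tau^2\operatorname{Var}(\varphi(s))$ for every function $\varphi$.*

*Proof.* The entries of $K^i$ lie in $[q,1]$, where now $q=e^{-2J}$. Changing the conditioning route thus changes the odds of any event by a factor of at most $q^{-2}$. It therefore changes the probability of the event by at most $(1-q)/(1+q)=\tau$.

So conditional expectation in either direction multiplies the range $\max\varphi-\min\varphi$ by at most $\tau$. The two conditional expectation operators are adjoint. On centered functions, their product is positive semidefinite with eigenvalues at most $\tau^2$. ∎

**Part (a).** Let $h^i=\ln\bar\beta^i$. By (2), its range is at most $2J$, so its variance under any law is at most $J^2$. For real $u,v$, let $P_{u,v}$ minimize

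$$F(P)-\sum_i\gamma_i\,\mathbb E_{P^i}\big[u\,h^i(s_0)+v\,h^i(s_N)\big].$$

By (4), it is the unique family satisfying

$$P^i(\mathbf s)\propto G^i(\mathbf s)\,e^{uh^i(s_0)+vh^i(s_N)}. \tag{8}$$

Each such law is a Markov chain whose adjacent pairs have the form in Lemma 5. The family $P_{0,0}$ is the MUE. By (2), the law proportional to $\bar\beta(s_0)\bar\beta(s_N)\prod_n\bar w(s_n)\prod_nK(s_{n-1},s_n)$ has every marginal equal to $\bar\mu$. It is therefore $P_{1,1}$.

Assume first that the $t_l$ are continuously differentiable. The Hessian of $F$ is positive definite at positive $P$, so $P_{u,v}$ is continuously differentiable by the implicit function theorem. Let a dot denote $\partial/\partial u$, and put

$$\sigma_n^i=\dot\mu_n^i/\mu_n^i,\qquad g_n^i=-\theta_i\dot f_n^i,\qquad\langle X,Y\rangle=\sum_i\gamma_i\operatorname{Cov}_{P^i}(X^i,Y^i),\qquad\|X\|^2=\langle X,X\rangle .$$

Functions with subscript $n$ are evaluated at $s_n$. Monotonicity of the link times gives

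$$\langle\sigma_n,g_n\rangle=-\sum_lt_l'(x_n(l))\,\dot x_n(l)^2\le0. \tag{9}$$

Set $A_0=h$ and $B_N=0$, and define recursively

$$\varphi_n=A_n+g_n,\qquad A_{n+1}=\mathbb E[\varphi_n\mid s_{n+1}],\qquad\psi_n=g_n+B_n,\qquad B_{n-1}=\mathbb E[\psi_n\mid s_{n-1}].$$

By (8), $\dot P/P=h(s_0)+\sum_ng_n(s_n)$ plus a constant. Conditioning on $s_n$ and using the Markov property gives

$$\sigma_n=A_n+g_n+B_n+\text{constant}.$$

For $n<N$, put $\rho_n=\langle\varphi_n,\psi_{n+1}\rangle=\langle\varphi_n,B_n\rangle=\langle A_{n+1},\psi_{n+1}\rangle$.

We claim that $\langle\sigma_n,B_n\rangle\le0$ for all $n$. This holds for $n=N$. If it holds for $n+1$, then (9) gives

$$\rho_n+\|\psi_{n+1}\|^2=\langle\sigma_{n+1},\psi_{n+1}\rangle\le0 .$$

Since $\|B_n\|\le\|\psi_{n+1}\|$, it follows that $\langle\sigma_n,B_n\rangle=\rho_n+\|B_n\|^2\le0$. This proves the claim and also shows that $\rho_n\le0$.

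Let $Q_n=\langle\sigma_n,A_n\rangle$. The claim and (9) give $\|\sigma_n\|^2\le Q_n$. Using Lemma 5, the sign of $\rho_n$, and (9), we get

$$Q_{n+1}=\|A_{n+1}\|^2+\rho_n\le\tau^2\big(\|\varphi_n\|^2+\rho_n\big)=\tau^2\langle\sigma_n,\varphi_n\rangle\le\tau^2Q_n .$$

Moreover $Q_0\le\|\sigma_0\|\,\|h\|\le\sqrt{Q_0}\,\|h\|$, so $Q_0\le J^2\sum_i\gamma_i$. Hence

$$\|\sigma_n\|\le J\tau^n\Big(\sum_i\gamma_i\Big)^{1/2}.$$

By Cauchy–Schwarz, $\|\dot\mu_n^i\|_{\rm TV}\le\frac12\operatorname{Var}(\sigma_n^i)^{1/2}$. So, as $u$ varies, $\mu_n$ moves at speed at most $J\tau^n/2$ in the metric $\operatorname{dist}$. The same argument with time reversed bounds the speed in $v$ by $J\tau^{N-n}/2$. Integrating from $(0,0)$ to $(1,1)$ proves (a) for smooth link times.

In general, approximate the $t_l$ uniformly on the range of feasible flows by smooth nondecreasing functions, keeping $h$ fixed. The objectives converge uniformly and their limits have unique minimizers. Hence $P_{0,0}$ and $P_{1,1}$ converge, and the bound passes to the limit.

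**Part (b).** Given $\tau'<\tau$, take the instance of Lemma 3 with $\theta\epsilon=2J$ and $r>\tau'$. Applying (5) and part (a) in the middle of a long horizon gives $\bar\mu(1)=\alpha_+^2/Z_+$. For fixed $n$ and $N\to\infty$, (5) then gives

$$\mu_n(1)-\bar\mu(1)\to\alpha_+\alpha_-r^n/Z_+ .$$

No constant multiple of $(\tau')^n$ bounds the absolute value of this limit for all $n$.

**Part (c).** Write $P=P_{0,0}$ and $\bar P=P_{1,1}$. Subtract the logarithms of their equations (8), multiply by $\gamma_i(P^i-\bar P^i)$, and sum over itineraries and types. The congestion terms are nonpositive by monotonicity, and $\mu_0=\mu_N$. Thus

$$\sum_i\gamma_i\sum_{\mathbf s}\big(P^i(\mathbf s)-\bar P^i(\mathbf s)\big)\ln\frac{P^i(\mathbf s)}{\bar P^i(\mathbf s)}\le2\sum_i\gamma_i\sum_s\big(\bar\mu^i(s)-\mu_0^i(s)\big)h^i(s).$$

Suppose that $\mu_0\to\bar\mu$ along a sequence of horizons, not necessarily distinct. By Pinsker's inequality, the law of $(s_0,s_1)$ under $P$ converges to its law under $\bar P$, which is positive and independent of $N$.

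Given $s_1$, the law of $s_0$ is proportional to $w_0(s_0)K(s_0,s_1)$ under $P$, and to $\bar\beta(s_0)\bar w(s_0)K(s_0,s_1)$ under $\bar P$. Since $w_0\to\bar w$, each $\bar\beta^i$ is constant. By (2), $K^i\bar w^i$ is then constant. As $\epsilon_i>0$, this forces $\bar w^i$ to be constant, and so $\bar\mu^i$ is uniform. Uniform shares therefore equalize the costs within every type, which is the excluded case. ∎

### A.4. Proof of Proposition 4

Let $p_a$ be the two-route response map of a population that plans on day $a$. Let $\mathcal C$ be the smallest linear space of profiles that contains the constants and is closed under both $p$ and $p_a$. Property (L) holds as before.

By Lemma 3, $\mathcal C$ contains the indicators of $\{n,-n\}$ and of $\{n,2a-n\}$ for every $n\in\mathbb Z_N$. Since $2a\not\equiv0$, these two sets meet only in $n$. Applying (L) to the sum of their indicators gives $e_n\in\mathcal C$. So $\mathcal C$ contains all profiles.

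Now repeat Steps 1–3 of Section A.2, with $\mathcal T$ the constants and $\mathcal W$ the space of all profiles. The proof of Lemma 2 supplies $c^*$ for any positive $y$. In Step 1, each $b^j$ is a value of $p$ or of $p_a$, and blocks of class $j$ plan on day $0$ or day $a$ accordingly. All other OD pairs plan on day $0$. Steps 2 and 3 use only the continuity of the response maps, so they apply unchanged. ∎
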